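# Symmetry Presolving for Mixed-Integer Programs: Short Proofs of Termination and of a Tree Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main result of Jäger and Pfetsch on symmetry presolving: iterating their Schreier-Sims routine on a mixed-integer or binary program is valid and ends with a trivial symmetry group. We read the merge condition as a property of the feasible set. It follows that every round that finds symmetry removes a variable or a feasible point. We recover the preservation of packing and covering structure, as well as the bound of $n^2$ rounds for nonzero objective coefficients and an extended merge rule. We also obtain this bound for the unmodified routine on binary programs with a nonnegative or nonpositive matrix.

We then consider one round on a binary program, with a fixed compatible branching order, pruning by infeasibility only, and dominance fixing tested on the rows before merging. A short argument shows that the branch-and-bound tree is a minor of the orbital branching tree if the latter stabilizes all variables preceding the branching variable. If it stabilizes only the variables branched to 1, as in the original statement, the claim is false.

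**Keywords:** symmetry handling, presolving, Schreier-Sims table, orbital branching

## 1 Introduction

Symmetries of a mixed-integer program can be handled before the search by adding inequalities, or during the search, for example by orbital branching [9]. A framework covering both approaches is given in [3]. Among the simplest inequalities are the cuts $x_i\ge x_j$ that Liberti and Ostrowski [8] and Salvagnin [10] derive from the Schreier-Sims table (SST). For stable sets, Hojny et al. [5] turned these cuts into node deletions and edge additions. Jäger and Pfetsch [6, 7] extended this to a general routine, *SST-presolving*, and Anders et al. [1] iterate related steps for SAT.

The main result of [7] is that iterated SST-presolving is valid and eliminates all formulation symmetry (Section 3 there, culminating in Proposition 3.10). Its proof treats the operations in separate lemmas and tracks the coefficients of permuted rows. We prove it in Section 3 from one equivalence: the inequalities behind the routine hold exactly when feasible points stay feasible after raising or lowering one coordinate to the value of another. The merge condition then depends only on the feasible set and the objective, so it is invariant under symmetry, and no permuted row has to be computed.

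Three ingredients come from [7]: one direction of this equivalence, the use of a symmetry together with its inverse, and the finiteness of the set of possible rows. The raising and lowering moves also resemble the arguments for dominated columns [4].

The same viewpoint gives structure preservation (Section 4) and two bounds of $n^2$ on the number of rounds (Section 5). The first bound is from [7] and needs nonzero objective coefficients and an extra merge rule. The second needs neither, but is restricted to binary programs with $A\ge0$ or $A\le0$.

Section 6 turns to the comparison of branch-and-bound trees in [7], for one round on a binary program, a fixed order, pruning by infeasibility and dominance fixing. We replace the inductions of [7] by labeling each node with the values of the variables preceding its branching variable. The comparison with SST-cuts holds. The comparison with orbital branching requires a smaller stabilizer than the one in [7], and we give a counterexample to the original statement. For the derivation of orbital branching from SST-cuts with a node-dependent order, see [2, 3].

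## 2 Preliminaries

We study problems
$$\max\{c^\top x : Ax\le b,\ x\in X_1\times\dots\times X_n\} \tag{P}$$
with $m$ rows and feasible set $F$. In the *mixed-integer* case each domain $X_i$ is $\mathbb Z$ or $\mathbb R$, and in the *binary* case each is $\{0,1\}$. Permutations act by $\gamma(x)_i=x_{\gamma^{-1}(i)}$. The *symmetry group* $\Gamma$ consists of the permutations that preserve $c$ and the domains and permute the rows. It preserves $F$ and the LP relaxation.

*Fixing* $x_j$ substitutes a constant for it, and *merging* $x_j$ into $x_i$ substitutes $x_i$ for it. In both cases $x_j$ leaves the problem. We identify solutions of the reduced problem with the corresponding original solutions, so all operations below restrict the feasible set. An operation is *valid* if it retains an optimal solution of the original problem whenever one exists.

### 2.1 SST-Cuts

Number the variables so that the leaders of the Schreier-Sims table come first, in the order of their selection. Let $\Gamma_i$ be the subgroup of $\Gamma$ fixing each of $1,\dots,i-1$. The set of *SST-pairs* is
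$$S=\{(i,\gamma(i)) : \gamma\in\Gamma_i,\ \gamma(i)\ne i\}.$$
For $(i,j)\in S$, we call $i$ a *leader* of $j$, $j$ a *follower* of $i$, and $x_i\ge x_j$ an *SST-cut*. Such a pair has $i<j$, $c_i=c_j$ and $X_i=X_j$. Since $\Gamma_j\subseteq\Gamma_i$, the relation $S$ is transitive.

For $i=1$, the next lemma is the known validity of SST-cuts [8, 10]. Its proof is the usual lexicographic argument.

**Lemma 2.1.** *If $x\in\mathbb R^n$ satisfies the SST-cuts of all leaders $h<i$, then $\gamma(x)$ satisfies all SST-cuts for some $\gamma\in\Gamma_i$.*

*Proof.* Let $y$ be lexicographically largest in the $\Gamma_i$-orbit of $x$. For $h<i$, the group $\Gamma_i$ fixes $h$ and permutes its followers, so $y$ satisfies the cuts of $h$. For $h\ge i$ and $\gamma\in\Gamma_h$, the vector $\gamma^{-1}(y)$ agrees with $y$ before position $h$ and has entry $y_{\gamma(h)}$ there. Hence $y_{\gamma(h)}\le y_h$. ∎

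## 3 Presolving for Mixed-Integer and Binary Problems

### 3.1 The Routine

We first restate the operations of [7].

**Definition 3.1.** For a pair $(i,j)$ and a row $a^\top x\le\beta$, an **addition** appends one of the following inequalities, unless it is already a row:
$$a^\top x+a_i(x_j-x_i)\le\beta\quad\text{if }a_i>0, \tag{AO$^+$}$$
$$a^\top x-a_j(x_j-x_i)\le\beta\quad\text{if }a_j<0. \tag{AO$^-$}$$
We write $i\uparrow j$ if all inequalities (AO$^+$) of the pair hold on $F$, and $i\downarrow j$ if all inequalities (AO$^-$) do. A **merge** applies to variables $x_i,x_j$ with the same domain if
$$c_i,c_j\ge0,\ \ i\uparrow j,\ \ j\uparrow i\qquad\text{or}\qquad c_i,c_j\le0,\ \ i\downarrow j,\ \ j\downarrow i.$$
In the binary case there are two more operations.

- A **deletion** fixes $x_j=0$ if some row is violated by all binary vectors that are 1 on $j$ and its leaders.
- A **fixation** fixes $x_i=1$ if some row is violated by all binary vectors that are 0 on $i$ and its followers.

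Equality of the domains is left implicit in [7]. It is needed for validity, as $\max\{x_1+x_2: x_1,x_2\le\frac12,\ x_1\in\mathbb Z\}$ shows.

**Definition 3.2 (SST-presolving).** A *round* consists of four steps.

1. Merge as long as possible.
2. Compute $\Gamma$ and $S$, for any choice of leaders.
3. In the binary case, perform all applicable deletions and fixations at once, discard the pairs containing a fixed variable, and repeat as long as possible.
4. Apply additions for the pairs in $S$ as long as possible.

If Step 3 fixes a variable to both values, the result is the infeasible problem without variables. Variables keep their identity between rounds; they are renumbered only to describe $S$.

### 3.2 Termination

**Lemma 3.3.** *Let $X_i=X_j$. Then $i\uparrow j$ holds if and only if every $x\in F$ with $x_i<x_j$ stays feasible when $x_i$ is raised to $x_j$. Likewise, $i\downarrow j$ holds if and only if every such $x$ stays feasible when $x_j$ is lowered to $x_i$.*

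*Proof.* Feasible points with $x_i\ge x_j$ satisfy (AO$^+$) automatically. If $x_i<x_j$, raising $x_i$ can violate only rows with $a_i>0$, and the left-hand side of (AO$^+$) is the value of such a row at the raised point. Lowering is analogous. ∎

Thus $\uparrow$ and $\downarrow$ depend only on $F$. In particular, they are invariant under $\Gamma$.

**Theorem 3.4.** *Mixed-integer and binary SST-presolving are valid. Every round that finds a non-trivial group removes a variable in Step 3 or a feasible point in Step 4. After finitely many rounds, the symmetry group is trivial.*

*Proof.* *Validity.* Suppose that $x_i$ and $x_j$ are merged. In an optimal solution, raise the smaller of the two values if the first merge condition holds, and lower the larger if the second holds. By Lemma 3.3, this gives an optimal solution with $x_i=x_j$.

By Lemma 2.1, some optimal solution satisfies all SST-cuts. Any feasible point with this property survives Steps 3 and 4. It obeys the deletions and fixations by their definition, and each new row is an earlier row plus a positive multiple of a cut $x_j-x_i\le0$.

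*Progress.* Let $\gamma\in\Gamma$ be non-trivial, and let $i$ be the first index it moves. Put $j=\gamma(i)$ and $h=\gamma^{-1}(i)$, so that $(i,j),(i,h)\in S$. Suppose that Steps 3 and 4 change neither the variables nor $F$. Step 4 ensures $i\uparrow j$ and $i\uparrow h$, and by Lemma 3.3 these relations already held after Step 1. Since $\gamma$ maps $(i,h)$ to $(j,i)$, we also have $j\uparrow i$. The same reasoning applies to $\downarrow$. As $c_i=c_j$, Step 1 would have merged $x_i$ and $x_j$, a contradiction.

*Finiteness.* An addition substitutes one variable for another in a copy of a row. So every row arises from an original row by replacing each variable by a variable, 0 or 1, which leaves at most $m(n+2)^n$ possibilities. Hence Step 4 is finite, and only finitely many feasible sets can occur. Progress is therefore possible only finitely often. Once Step 2 finds the trivial group, $S$ is empty and the problem no longer changes. ∎

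In the binary case, $F$ itself is finite. Termination therefore persists if, at the end of any step, the rows are rewritten without changing $F$.

**Remark 3.5.** The variant in [7, Lemma 2.1] adds the cuts themselves and merges when the reverse of a cut is already present. Take $\gamma,i,j,h$ as above. If $x_i\ge x_h$ is a row, then so is its image $x_j\ge x_i$, and the pair $(i,j)$ triggers a merge. Each round with a non-trivial group thus adds a new cut or merges, so this variant terminates too.

## 4 Preservation of Structure

A binary problem is a *packing program* if $A,b,c\ge0$ and a *covering program* if $A,b,c\le0$. Stable set instances are packing programs with rows $x_u+x_v\le1$, one for each edge. For them, as in [7], only the first merge condition is used. This suffices for Theorem 3.4 because $c\ge0$. Set cover instances are covering programs with rows $\sum_{p\in N}x_p\ge1$.

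**Proposition 4.1** ([7, Section 4]). *Binary SST-presolving maps packing programs, stable set instances, feasible covering programs and feasible set cover instances to instances of the same kind. Here rows satisfied by all binary vectors are dropped, and coefficients above 1 in set cover rows are reset to 1.*

*Proof.* Substitutions add up coefficients, so the signs of $A$ and $c$ are preserved. In a packing program the zero vector is feasible. Hence no fixation occurs, and right-hand sides do not change. In a covering program the all-ones vector is feasible, so no deletion occurs. If a fixation makes a right-hand side nonnegative, the row is dropped. A set cover row is either dropped or keeps positive integer coefficients, and resetting these to 1 does not change its binary solutions.

An edge row becomes an edge row, a dropped row, or $2x_w\le1$. We exclude the last case. Adjacent nodes $u,v$ are not merged, since raising $x_u$ in the unit vector $e_v$ destroys feasibility. In Step 4, by transitivity, an end of an edge can only be replaced by one of its followers. If both ends became $w$, each would be $w$ or a leader of $w$, and Step 3 would have deleted $w$. ∎

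## 5 Bounds on the Number of Rounds

At most $n-1$ rounds can find a non-trivial group and then lose a variable. To obtain the bound $n^2$, including the final round, it suffices to show that at most $n(n-1)$ other rounds find a non-trivial group.

**Proposition 5.1** ([7, Corollary 5.2]). *Let all $c_i\neq0$. Extend mixed-integer or binary SST-presolving by merging, at the end of each round, every SST-pair that was computed for the second time. The extended routine is valid and needs at most $n^2$ rounds.*

*Proof.* Merging adds objective coefficients of equal sign, so they remain nonzero. If a pair $(i,j)$ survives Step 3, then $i\uparrow j$ and $i\downarrow j$ hold after Step 4. Since $c_i=c_j\ne0$, one of the two moves in Lemma 3.3 improves any feasible point with $x_i<x_j$. So all optimal solutions satisfy $x_i\ge x_j$. This stays true, because valid operations only shrink the set of optimal solutions.

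Suppose that $(i,j)$ is computed again, now from the group $\Gamma$, and let $x$ be optimal. The vector $\sum_{\gamma\in\Gamma}\gamma(x)$ has equal entries at $i$ and $j$. Each summand is optimal, so its entry at $i$ is at least its entry at $j$. Hence $x_i=x_j$, and the extra merge is valid.

Finally, a round that finds a non-trivial group and then loses no variable computes a new pair, and there are only $n(n-1)$ pairs. ∎

For the classes of Section 4, neither the hypothesis on $c$ nor the extra rule is needed.

**Proposition 5.2.** *If $A\ge0$ or $A\le0$, then binary SST-presolving needs at most $n^2$ rounds, for every $b$ and $c$.*

*Proof.* Let $A\ge0$. Let $u(x)_i$ be the maximum of $x_i$ and the values of the followers of $i$ that remain after Step 3. We claim that Step 4 replaces $F$ by
$$F'=\{x: u(x)\in F\}.$$
If $x$ survives Step 4, raising the leaders in increasing order shows by Lemma 3.3 that $u(x)$ survives too. Conversely, $u(x)$ satisfies the cuts by transitivity. So if $u(x)\in F$, it survives Step 4. Then $x\le u(x)$ survives as well, since all rows are nonnegative.

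Consequently, the feasible set always has the form $\{x:\varphi(x)\in F_0\}$. Here $F_0$ is the original feasible set, and each of the $n$ coordinates $\varphi_p$ is a maximum of current variables and constants. Count the pairs $(p,j)$ for which the current variable $x_j$ does not occur in $\varphi_p$. This number starts at $n(n-1)$. It does not increase under merging, fixing or composition with $u$, and it decreases whenever Step 4 removes a feasible point. Theorem 3.4 gives the bound.

For $A\le0$, use minima over leaders and lower the followers in decreasing order. ∎

## 6 Relation to Orbital Branching

As in [7], we consider a binary problem and a single round in the order of Steps 2, 3, 4, 1, where only followers are merged into their leaders. The group $\Gamma$, the pairs $S$ and the numbering are those of the original problem.

We call a branch-and-bound tree *ordered* if it has the following properties.

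- Each node is the original problem with additional constraints and fixings, which its children inherit.
- Infeasible nodes, including those with contradictory fixings, and nodes without free variables are leaves.
- Every other node branches on its first free variable.

Feasibility may refer either to binary points or to the LP relaxation, in the same way for all trees. We compare four ordered trees.

- $T_{\rm SST}$ has all SST-cuts added. Branching a leader to 0 fixes its followers to 0.
- $T_{\rm presol}$ starts from the presolved problem and uses *dominance fixing*: $x_i=0$ fixes $x_j=0$ if $c_ic_j\ge0$ and no addition applies to $(i,j)$ at the node. Merged variables receive equal values.
- $T_{\rm OB}$ uses orbital branching. Branching $x_i$ to 0 fixes to 0 the orbit of $i$ under the stabilizer in $\Gamma$ of the variables branched to 1. The stabilizer may be pointwise or setwise.
- $T^*_{\rm OB}$ uses orbital branching with the group $\Gamma_i$ instead.

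We apply the dominance test to the rows left by Step 4, before merging rewrites them. This makes explicit a convention used in the proof of [7, Lemma 6.8].

### 6.1 Embedding the Trees

**Theorem 6.1.** *Let $T$ be an ordered tree such that, at each inner node, all followers of leaders fixed to 0 are fixed to 0. Then $T_{\rm SST}$ contains a subdivision of $T$. In particular, $T$ is a minor of $T_{\rm SST}$.*

*Proof.* Let $v$ be an inner node of $T$ that branches on $x_i$. Its *word* $w\in\{0,1\}^{i-1}$ lists the values of $x_1,\dots,x_{i-1}$ at $v$. By hypothesis, any feasible point at $v$ satisfies the cuts of all leaders $h<i$. Lemma 2.1 yields a feasible point $y$ of the original problem that begins with $w$ and satisfies all cuts. Moreover, every leader of $i$ has value 1 in $w$, since $x_i$ is free at $v$.

Descend in $T_{\rm SST}$, branching according to $w$. All nodes on the way contain $y$, and $x_i$ remains free. We therefore reach an inner node $\psi(v)$ that branches on $x_i$.

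If $v'$ is an inner node in the subtree $x_i=\varepsilon$ of $v$, its word begins with $w\varepsilon$. Hence $\psi(v')$ lies in the subtree $x_i=\varepsilon$ of $\psi(v)$. If the child $x_i=\varepsilon$ of $v$ is a leaf, map it to the corresponding child of $\psi(v)$. The two subtrees of each inner node $v$ are thus mapped into different subtrees of $\psi(v)$, and the paths joining the images form a subdivision of $T$. ∎

Since $T_{\rm SST}$ is a tree, contracting all edges outside the subdivision and then shortening its paths produces $T$ by contractions alone.

**Corollary 6.2.** *The trees $T_{\rm presol}$ and $T_{\rm OB}$ are minors of $T_{\rm SST}$, and $T_{\rm SST}\cong T^*_{\rm OB}$. In particular, $T_{\rm presol}$ is a minor of $T^*_{\rm OB}$.*

*Proof.* We check the hypothesis of Theorem 6.1 for each pair $(h,j)\in S$.

Consider $T_{\rm presol}$. If Step 3 fixes neither variable, no addition applies to $(h,j)$ after Step 4. Fixing other variables does not change this, so dominance fixing propagates $x_h=0$ to $x_j$. Otherwise, consider the first pass of Step 3 that fixes one of the two. By transitivity, a row that deletes $h$ also deletes $j$, and a row that fixes $x_j=1$ also fixes $x_h=1$. So $x_h=1$ or $x_j=0$ holds throughout the tree.

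In $T_{\rm OB}$ and $T^*_{\rm OB}$, a free variable $x_h$ is fixed to 0 only as part of the orbit of a branching index $i\le h$. The group used contains $\Gamma_i\supseteq\Gamma_h$, so this orbit contains $j$.

Finally, $T_{\rm SST}$ and $T^*_{\rm OB}$ use the same fixings, and the former has additional constraints. Hence $T_{\rm SST}$ is a subtree of $T^*_{\rm OB}$. By Theorem 6.1 it has at least as many nodes, so the two trees coincide. ∎

### 6.2 The Choice of the Stabilizer

The first assertion of Corollary 6.2 for $T_{\rm presol}$ is [7, Proposition 6.9]. Proposition 6.3 and Corollary 6.11 of [7] state the remaining assertions with $T_{\rm OB}$ in place of $T^*_{\rm OB}$. In that form they fail, because the stabilizer of the variables branched to 1 can be much larger than $\Gamma_i$.

**Example 6.3.** Let $k\ge7$. Consider the stable set instance with a clique on $1,\dots,k$ of node weight 1, a clique on $k+1,\dots,2k$ of node weight 2, and the edges $\{i,k+i\}$ for $i\le k$. The group $\Gamma$ is the symmetric group on $k$ elements, acting on both cliques simultaneously. Thus $S=\{(i,j):i<j\le k\}$.

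Presolving deletes $2,\dots,k$ and leaves no pair for additions or merges. Dominance fixing never applies to adjacent nodes $u,v$, since an addition would create the new row $2x_v\le1$. Hence the path $x_1=1$, $x_{k+1}=\dots=x_{2k}=0$ in $T_{\rm presol}$ passes through $k+1\geq 8$ inner nodes.

The tree $T_{\rm OB}$ has only the following seven inner nodes. All their other children are infeasible or have no free variable.

| Branching decisions | Branching variable | Orbit |
|---|---|---|
| none | $x_1$ | $1,\dots,k$ |
| $x_1=0$ | $x_{k+1}$ | $k+1,\dots,2k$ |
| $x_1=0,\ x_{k+1}=1$ | $x_{k+2}$ | $k+2,\dots,2k$ |
| $x_1=1$ | $x_2$ | $2,\dots,k$ |
| $x_1=1,\ x_2=0$ | $x_{k+1}$ | $k+1$ |
| $x_1=1,\ x_2=x_{k+1}=0$ | $x_{k+2}$ | $k+2,\dots,2k$ |
| $x_1=1,\ x_2=x_{k+1}=0,\ x_{k+2}=1$ | $x_{k+3}$ | $k+3,\dots,2k$ |

So $T_{\rm OB}$ has 15 nodes, while $T_{\rm presol}$, and hence $T_{\rm SST}$, has at least $2k+3$. Neither is a minor of $T_{\rm OB}$. The example is the same for both kinds of stabilizer and both notions of feasibility.

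## 7 Conclusions

Termination of SST-presolving follows from reading the merge condition as a property of the feasible set. The tree comparison follows from the validity argument for SST-cuts, started in the middle of the stabilizer chain. Example 6.3 shows that standard orbital branching can beat one round of presolving by an unbounded factor even when the branching order is fixed.

We do not know whether the unmodified routine needs only polynomially many rounds when $A$ has entries of both signs.
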